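\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathcal S}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\TO}{\tilde{\mathcal O}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Near-optimal Optimistic Reinforcement Learning\\ by Discarding Samples at Random Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $\TO(\sqrt{DSAT})$ regret bound that Tossou, Basu and Dimitrakakis state for UCRL-V in finite communicating Markov decision processes. We show that the theorem is false as stated, so some change is unavoidable. We then give a short proof of the same bound, with the same constant and logarithms and without its second-order term, for a variant in which each state-action pair replaces its samples at random times. For UCRL-V with only its confidence intervals widened, we prove the same rate up to an additive $\TO(DS^2A)$.
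\end{abstract}

\section{Introduction}

\paragraph{Reinforcement Learning.} A learner placed in an unknown environment must collect information and reward in the same run. We consider the undiscounted form of this problem, in which the run is never reset.

\paragraph{Finite communicating MDP.} The Markov decision process (MDP) has a set $\St$ of $S\ge2$ states and $A$ actions. Playing $a_t$ in state $s_t$ gives a reward $r_t\in[0,1]$ of mean $r(s_t,a_t)$ and a next state $s_{t+1}\sim p(\cdot|s_t,a_t)$. The \emph{diameter} $D\in[1,\infty)$ is the maximum over $s\ne s'$ of the least expected time needed to reach $s'$ from $s$. With $V^*$ the optimal long-run average reward,
\[\Reg(T)=\sum_{t\le T}(V^*-r_t).\]
The learner knows $S$, $A$ and a confidence level $\delta\in(0,1)$, but not $r$, $p$, $D$ or $T$.

\paragraph{Optimistic Reinforcement Learning.} Jaksch, Ortner and Auer \cite{JOA} proved a lower bound of $\Omega(\sqrt{DSAT})$, and an upper bound of $\TO(DS\sqrt{AT})$ for UCRL2. Tossou, Basu and Dimitrakakis \cite{TBD} proposed UCRL-V to close the gap. Put
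\[\Lambda=\min\{\ln(D+1),S\},\quad \ell=\ln\frac{8T}{SA},\quad L=\ln\frac{32S^2A\ln T}{\delta},\quad K=SA\,\Lambda\,\ell\,L.\]
Their Theorem~1 asserts that, with probability at least $1-\delta$, UCRL-V satisfies
\begin{equation}\label{claim}
\Reg(T)\le 2^{10}\sqrt{DTK}+64\,DSA\,\ell\,\ln\frac{32SA\ln T}{\delta}.
\end{equation}
The right side vanishes at $T=SA/8$, so we take $T\ge SA$, as their count of episodes also does. Their proof applies a union bound to subsets of states selected by the optimistic value function. That function is computed from the same samples, and the union bound does not account for this dependence.

The dependence is the central difficulty. Paying for it by uniform concentration gives $\TO(S\sqrt{DAT})$ \cite{FPL}. Zhang and Ji \cite{ZJ} and Boone and Zhang \cite{BZ} reach the optimal rate by also maintaining a confidence region for the bias. The simplest optimal analysis we know is that of Zamir, Zurek and Chen \cite{ZZC}, which combines a discounted approximation, span clipping and bounds on cumulative variances. These three results depend on the span $\spn(h^*)\le D$ of the optimal bias, and in that respect they are stronger than \eqref{claim}. However, they are optimal only for large $T$. In \cite{ZZC} the threshold is $\spn(h^*)^2S^3A$, or $\spn(h^*)S^3A$ if the span is known. We know of no earlier valid proof of \eqref{claim} for all $T\ge SA$, for any algorithm.

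\paragraph{Our Contributions.}
\begin{itemize}
\item We refute \eqref{claim} for UCRL-V as printed (Theorem~\ref{thm:false}).
\item We prove \eqref{claim}, without its second term and for all $T\ge SA$ at once, for a variant called UCRL-VR (Theorem~\ref{thm:main}). The proof uses no bias estimation, discounting, clipping or separate bound on a sum of variances.
\item For UCRL-V with wider intervals and no other change, we prove regret $\TO(\sqrt{DSAT}+DS^2A)$ (Theorem~\ref{thm:wide}). We do not know whether the last term can be removed for that algorithm. The full bound is thus proved only for the variant.
\end{itemize}
Several ingredients are borrowed. The confidence bounds and the planner come from \cite{TBD}. Leaving one state out is due to Agarwal, Kakade and Yang \cite{AKY}, and Zurek and Chen \cite{ZC} exploit monotonicity in that construction. Zhang, Chen, Lee and Du \cite{ZCLD} combine disjoint batches with a union bound over update schedules in time-inhomogeneous episodic MDPs, where the layers supply independence. Our new step is to use the order in which batches are \emph{discarded} in place of layers, and to discard at random times. It is in the spirit of Moser's entropy compression argument \cite{Moser}.

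\section{Methodology}

UCRL-VR (UCRL-V with Refreshing) keeps a \emph{block} and a \emph{buffer} of samples for each state-action pair. Both start empty, and only the block is used for estimation. We write $n=\max\{1,\text{size of the block}\}$, and $n_t$ for its value at the pair played in round $t$. Episode $k$ starts in round $t_k$.

\begin{center}\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm UCRL-VR.} For episodes $k=1,2,\dots$:
\begin{enumerate}\itemsep0pt
\item Compute a policy $\pi_k$ from the blocks (Sections~\ref{sec:conf} and~\ref{sec:evi}).
\item Play $\pi_k$, adding each $(r_t,s_{t+1})$ to the buffer of $(s_t,a_t)$, until a round triggers a refresh (Section~\ref{sec:sched}). Let $i_k$ be the pair played in that round.
\item Discard the block of $i_k$, make its buffer the new block, and give it an empty buffer.
\end{enumerate}}}\end{center}

\subsection{Constructing the Confidence Bounds}\label{sec:conf}
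Let $\beta_k=2\ln(16S^3Ak^2/\delta)$. For a block, let $\bar r$, $\bar v$ and $\bar p$ be the empirical mean reward, reward variance (normalised by $n$) and next-state law. For nonempty $C\subseteq\St$ put
\begin{gather*}
c(v)=\sqrt{\frac{2v\beta_k}{n}}+\frac{7\beta_k}{3(n-1)},\\
\hat r=\min\{1,\bar r+c(\bar v)\},\qquad
\hat p(C)=\min\bigl\{1,\ \bar p(C)+c\bigl(\bar p(C)(1-\bar p(C))\bigr)\bigr\}.
\end{gather*}
If $n=1$, put $\hat r=\hat p(C)=1$.

\subsection{Extended Value Iteration}\label{sec:evi}
The planner of \cite{TBD} sorts the states by decreasing value $u$ and gives each initial segment $C$ the mass $\hat p(C)$. The resulting expectation and Bellman operator are
\[\tilde P_{s,a}u=\min u+\int_{\min u}^{\max u}\hat p(u>z\,|\,s,a)\,dz,\qquad
\B_ku(s)=\max_a\{\hat r(s,a)+\tilde P_{s,a}u\}.\]
Let $\kappa=1/\max_{s,a}n(s,a)$ and $\spn(u)=\max u-\min u$. Starting from $v=0$, we iterate $v\leftarrow\B_kv$ until $\spn(\B_kv-v)\le\kappa^2$. The policy $\pi_k$ is greedy for this $v$.

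\subsection{Scheduling the Episodes}\label{sec:sched}
If $\ln(1/\delta)\le S$, round $t$ triggers a refresh with probability $1/(16n_t)$, by a fresh coin. If $\ln(1/\delta)>S$, uniform concentration is affordable and no coins are needed: a refresh is triggered when the buffer reaches size $2n_t$.

\emph{UCRL-V differs in three respects.} First, it uses all samples collected before $t_k$, and ends an episode once the sum of $1/n_t$ over its rounds reaches $1$. Second, in place of $\beta_k$ it uses $\ln(8SA\ln(t_k)/\delta)$ for rewards and $\ln(16S^2A\ln(t_k)/\delta)$ for transitions. Third, it stops value iteration at accuracy $t_k^{-1/2}$.

\section{Theoretical Analysis}\label{sec:theory}

\begin{theorem}[Regret of UCRL-VR]\label{thm:main}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, UCRL-VR satisfies, simultaneously for all $T\ge SA$,
\[\Reg(T)\le2^{10}\sqrt{DTSA\,\min\{\ln(D+1),S\}\,\ln\frac{8T}{SA}\,\ln\frac{32S^2A\ln T}{\delta}}.\]
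\end{theorem}

\paragraph{Proof Sketch.} We measure how far a block can flatter a value function. Fix $0<\lambda\le1/(32D)$, and write $pf$ for the mean of $f$ under $p$. The value functions compatible with the blocks away from a state $s$ are
\[\U_k(s)=\{f\in[-D,D]^{\St}:\ f(s)=0,\ \ \B_kf-f\text{ is constant on }\St\setminus\{s\}\}.\]
The \emph{score} of the block of $(s,a)$ in episode $k$ is
\[Z_k(s,a)=n\sup_{f\in\U_k(s)}\bigl[\Phi(\lambda f)-\lambda^2\bigr]_+,\qquad
\Phi(\phi)=\bar p(\phi+\phi^2)-p(\phi+3\phi^2).\]
It is $0$ if the block or $\U_k(s)$ is empty. Let $k(t)$ be the episode of round $t$, and $Z_t=Z_{k(t)}(s_t,a_t)$. The event $\mathcal E$ below is that of Lemma~\ref{lem:opt}.

\begin{lemma}[Regret decomposition]\label{lem:dec}
Let $x>0$. On $\mathcal E$, outside an event of probability at most $e^{-x}$, for all $T$,
\[\Reg(T)\le15\lambda DT+Dk(T)+\frac1\lambda\Bigl(x+\sum_{t\le T}\frac{Z_t+(\Lambda+1)\beta_{k(t)}}{n_t}\Bigr).\]
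\end{lemma}

The decomposition rests on two lemmas about the planner.

\begin{lemma}[Convergence and comparison]\label{lem:evi}
For any blocks, the following hold.
\begin{enumerate}\itemsep0pt
\item[(a)] $\B_ku-\B_kv\le\max(u-v)$ for all $u,v$.
\item[(b)] Value iteration stops. There are a function $u_k$ and a number $g_k\le1$ with $\B_ku_k=u_k+g_k$, and every pair $(s,\pi_k(s))$ satisfies $u_k(s)+g_k\le\hat r+\tilde Pu_k+1/n$.
\item[(c)] $\U_k(s)$ is totally ordered: any two members satisfy $f\le f'$ or $f'\le f$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Optimism]\label{lem:opt}
On an event $\mathcal E$ of probability at least $1-\delta/2$, the following hold in every episode. Every pair with $n\ge2$ has $|\bar r-r|\le c(\bar v)$. Every $u$ has $\max(\B_ku-u)\ge V^*$. Every $u$ with $\B_ku-u\le1$ has $\spn(u)\le D$.
\end{lemma}

\subparagraph{\emph{Saving a factor $\sqrt D$.}} The proof of Lemma~\ref{lem:dec} telescopes $u_k+5\lambda u_k^2$ instead of $u_k$. The convexity of this potential pays for every variance term in the round where it arises. This is a one-step form of the total variance argument of \cite{AOM,FPL}.

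\subparagraph{\emph{Saving a factor $\sqrt S$.}} Uniform concentration bounds a score only by about $S$. At the moments of discarding, however, the scores are logarithmic on average, because a discarded block enters no later score.

\begin{lemma}[Scores of discarded blocks]\label{lem:key}
For any integer $M\ge1$ and $x>0$, with probability at least $1-e^{-x}$,
\[\sum_{k\le M}Z_k(i_k)\le M\ln(4DS^2A)+x.\]
\end{lemma}

The coins select these moments at rate $1/(16n_t)$, so this sum estimates the one in Lemma~\ref{lem:dec}.

\begin{lemma}[Number of episodes and total score]\label{lem:sum}
Let $T=2^J\ge SA$ satisfy $T\ge2^{18}DK$, and let $x=\ln(J^2/\delta)$. With probability at least $1-4e^{-x}$,
\[k(T)\le3SA\ell\qquad\text{and}\qquad\sum_{t\le T}\frac{Z_t+(\Lambda+1)\beta_{k(t)}}{n_t}\le3200K.\]
\end{lemma}

Choosing $\lambda$ of order $\sqrt{K/(DT)}$ gives Theorem~\ref{thm:main}.

\paragraph{On the original algorithm.} The next two results are not used in the proof of Theorem~\ref{thm:main}. UCRL-V can inspect a pair about $S$ times per doubling of its count, and its logarithm does not pay for all these inspections.

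\begin{theorem}[Failure of the printed bound]\label{thm:false}
There is $c_0>0$ such that, for every large $S$, there are an MDP with $A=2$ and $D=S-1$ and a level $\delta$ with the following property. At $T=\lceil e^{S^2}\rceil$ the right side of \eqref{claim} is $T^{1/2+o(1)}$, while UCRL-V has $\Reg(T)\ge T^{0.53}$ with probability at least $c_0S^{1/4}\delta$.
\end{theorem}

The example uses a very small $\delta$, and wider intervals defeat it.

\begin{theorem}[Regret of widened UCRL-V]\label{thm:wide}
Replace both logarithms of UCRL-V by $\beta_{t_k}$. For each $T\ge SA$, with probability at least $1-\delta$,
\[\Reg(T)=O\bigl(\sqrt{DTSA\Lambda\ell\beta_T}+DS^2A\ell\bigr).\]
\end{theorem}

\section{Conclusion}
Empirical Bernstein bounds and extended value iteration attain $\TO(\sqrt{DSAT})$ regret at every horizon, once samples are discarded at random times. Discarding orders the dependence between data and value functions, and the random timing makes the discarded blocks representative. It remains open whether the original schedule with wider intervals does equally well when $T<DS^3A$.

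\appendix
\section{Notations}
\begin{center}
\begin{tabular}{rl}\toprule
$\Lambda,\ell,L,K$ & the three logarithms in Theorem~\ref{thm:main}, and $K=SA\Lambda\ell L$\\
$\beta_k,\ \B_k$ & confidence logarithm and optimistic operator of episode $k$\\
$i_k$ & the pair whose block is discarded at the end of episode $k$\\
$n_t,\ Z_t$ & block size and score of the pair played in round $t$\\
$n_{i,j}$ & size of the $j$th block of pair $i$, with $n_{i,0}=1$\\
$\E_t$ & expectation given the history up to $(s_t,a_t)$\\\bottomrule
\end{tabular}
\end{center}
We generate the run by giving each pair an infinite i.i.d.\ list of outcomes and an independent list of uniform variables for its coins, both read in order of visits. This defines all blocks, whether or not they are reached. The sizes $n_{i,j}$ depend only on the coins of pair $i$. Hence, \emph{given all the coins, the blocks are independent i.i.d.\ samples of fixed sizes.}

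\section{Proof of the Regret Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $T\ge SA$ we have $\Lambda\ge\ln2$, $\ell\ge\ln8$ and $L\ge4$, so $K\ge4SA$. Let $T=2^J\ge SA$. We show that $\Reg(T')\le2^9\sqrt{DTK}$ for all $T'\le T$.

If $T<2^{18}DK$, this follows from $\Reg(T')\le T$. Otherwise $J\ge21$, and $\lambda=16\sqrt{K/(DT)}$ is at most $1/(32D)$. Take $x=\ln(J^2/\delta)\le2L\le K$, and note that $3DSA\ell\le K/\lambda$. On $\mathcal E$, outside an event of probability $5\delta/J^2$, Lemmas~\ref{lem:dec} and~\ref{lem:sum} give
\[\Reg(T')\le15\lambda DT+3202K/\lambda\le2^9\sqrt{DTK}.\]
The total failure probability is at most $\delta/2+\sum_{J\ge21}5\delta/J^2<\delta$.

Finally, given $T'\ge SA$, round it up to a power of two. This multiplies the horizon by at most $2$, $\ell$ by at most $4/3$ and $L$ by at most $5/4$. So $\sqrt{DTK}$ at most doubles.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
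Consider a round $t$ of an episode $k$ in which the conclusions of Lemma~\ref{lem:opt} hold. Then $g_k\ge V^*$ and $\spn(u_k)\le D$, so $f=u_k-u_k(s_t)$ lies in $\U_k(s_t)$. All estimates below refer to the pair $(s_t,a_t)$.

\step{Step 1: Bounding the bonus.} Suppose $n\ge2$. Put $G(z)=\bar p(f>z)$ for $z\ge0$ and $G(z)=\bar p(f\le z)$ for $z<0$. By the definition of $\tilde P$,
\[\tilde Pf-\bar pf\le I\sqrt{2\beta_k/n}+5D\beta_k/n,\qquad I=\int_{-D}^D\sqrt{G(z)}\,dz.\]
Cauchy--Schwarz with weight $1+|z|$ gives $I^2\le2\ln(D+1)\,\bar p(|f|+f^2/2)$. Subadditivity of the square root gives $I\le\sum_s\sqrt{\bar p(s)}\,|f(s)|\le\sqrt{S\,\bar pf^2}$. Hence $I^2\le2\Lambda(\bar pf^2+1)$, and
\[I\sqrt{2\beta_k/n}\le\lambda(\bar pf^2+1)+\Lambda\beta_k/(\lambda n).\]
Likewise $\hat r-r\le2c(1/4)\le\lambda+\beta_k/(2\lambda n)+10\beta_k/n$. Since $16D\le1/(2\lambda)$, these bounds add up to
\begin{equation}\label{bonus}
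\hat r+\tilde Pf+\frac1n\le r+\bar p(f+\lambda f^2)+2\lambda+\frac{(\Lambda+1)\beta_k}{\lambda n}.
\end{equation}
The left side is at least $V^*$ by Lemma~\ref{lem:evi}(b). The definition of $Z_t$ therefore gives
\begin{equation}\label{onestep}
V^*-r\le pf+3\lambda pf^2+3\lambda+e_t,\qquad e_t=\frac{Z_t+(\Lambda+1)\beta_k}{\lambda n_t}.
\end{equation}
This also holds when $n=1$, since then $e_t\ge1/\lambda\ge1+D$.

\step{Step 2: Absorbing the variance.} Shift $u_k$ into $[-D,0]$, and put
\[\psi=u_k+5\lambda u_k^2,\qquad w=1+10\lambda u_k(s_t)\in[0,1],\qquad Y_t=r_t+\psi(s_{t+1})-\psi(s_t).\]
Then $\psi-\psi(s_t)=wf+5\lambda f^2$. Multiplying \eqref{onestep} by $w$ and using $1-w\le10\lambda D$, we get
\[\E_tY_t\ge V^*+2\lambda pf^2-13\lambda D-e_t.\]
The map $z\mapsto z+5\lambda z^2$ is $1$-Lipschitz on $[-D,0]$, so $\E_tY_t^2\le2+2pf^2$. Thus
\[\E_t[Y_t-\lambda Y_t^2]\ge V^*-15\lambda D-e_t.\]

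\step{Step 3: Summing over rounds.} We have $|\lambda Y_t|\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. So
\[\exp\Bigl(\lambda\sum_{t\le T}(V^*-Y_t-15\lambda D-e_t)\Bigr)\]
is a supermartingale, when stopped before the first episode that violates Lemma~\ref{lem:opt}. By Ville's inequality it stays below $e^x$ with probability at least $1-e^{-x}$. In each episode, $\sum(Y_t-r_t)$ telescopes to at most $D$. The lemma follows.
\end{proof}

\section{Decoupling the Blocks from the Value Functions}

For $\phi:\St\to[-\frac14,\frac14]$ we have $e^{\phi+\phi^2}\le1+\phi+3\phi^2$. Hence $\Phi(\phi)\le\bar p(\phi+\phi^2)-\ln pe^{\phi+\phi^2}$. For $n$ i.i.d.\ samples, independence and the Gibbs inequality give, respectively,
\begin{equation}\label{phi}
\E e^{n\Phi(\phi)}\le1\ \text{ for each fixed }\phi,\qquad\Phi(\phi)\le\KL(\bar p\|p)\ \text{ for all }\phi.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
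Condition on all the coins.

\step{Step 1: One block.} Let $Z$ be the score of a block against a \emph{fixed} totally ordered set $\U\subseteq[-D,D]^{\St}$. We claim that $\E e^Z\le4DS$.

Let $\theta$ be uniform on $[0,1)$ and $f_\theta=\lfloor f+\theta\rfloor$. Then $\E_\theta f_\theta=f$ and $f^2\le\E_\theta f_\theta^2\le f^2+\frac14$, so $\Phi(\lambda f)-\lambda^2\le\E_\theta\Phi(\lambda f_\theta)$. The set $\U_\theta=\{f_\theta:f\in\U\}$ is a chain of integer vectors. Its members have distinct coordinate sums, so there are at most $3DS+1$ of them. By Jensen's inequality and \eqref{phi},
\[\E e^Z\le1+\E_\theta\sum_{v\in\U_\theta}\E e^{n\Phi(\lambda v)}\le3DS+2\le4DS.\]

\step{Step 2: A fixed order of discarding.} Fix a sequence of pairs $\sigma=(\sigma_1,\dots,\sigma_M)$. Let $X_k$ be the block discarded in episode $k$, and $Z_k^\sigma$ its score, if the refreshes were to occur in the order $\sigma$. These are functions of the blocks, defined whether or not the run follows $\sigma$.

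The set against which $X_k$ is scored depends only on blocks at other states, and it is totally ordered by Lemma~\ref{lem:evi}(c). So Step~1 applies to $Z_k^\sigma$ conditionally on all blocks other than $X_k$. Moreover, $Z_{k+1}^\sigma,\dots,Z_M^\sigma$ do not depend on $X_k$, which has been discarded. Integrating out $X_1$, then $X_2$, and so on, gives
\[\E\exp\sum_{k\le M}Z_k^\sigma\le(4DS)^M.\]
Markov's inequality and a union bound over the $(SA)^M$ sequences finish the proof, since $(i_1,\dots,i_M)$ is one of them.
\end{proof}

\section{The Effect of Refreshing}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Put $M=\lfloor3SA\ell\rfloor$ and $b=15\Lambda L$, so that $Mb\le45K$. Since $T\ge2^{20}SA$, we have $15\le\ell\le2\ln T$. Substituting $M\le6SA\ln T$ gives
\[x\le2L,\qquad\ln(SAM)\le2L,\qquad\beta_M\le6L,\qquad(\Lambda+1)\beta_M\le b.\]
Let $m$ be the number of refreshes in the first $T$ rounds. It suffices to prove $m<M$ and $\sum_{t\le T}(Z_t+b)/n_t\le3200K$.

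Apply Fact~\ref{fact:kl} to the first $M$ blocks of each pair. By \eqref{phi}, with probability at least $1-e^{-x}$, every score in the first $M$ episodes is at most $\bar Z=2S+8L$. Also, if pair $i$ has been refreshed $j_i$ times after $T$ rounds, then $\sum_in_{i,j_i}\le T+SA$. Hence
\begin{equation}\label{amgm}
\prod_in_{i,j_i}\le(2T/SA)^{SA}.
\end{equation}

\step{Case 1: $\ln(1/\delta)>S$.} Here $n_{i,j}=2^j$, so \eqref{amgm} gives $m+SA\le M$. Each buffer contributes at most $2$ to $\sum_t1/n_t$, and $\bar Z\le10L\le b$. The sum is therefore at most $4Mb\le180K$.

\step{Case 2: $\ln(1/\delta)\le S$.} Since $J\le SA\ell$ and $SA\ell\ge30$, we have $x\le S+2\ln(SA\ell)\le SA\ell/3$.

\emph{Counting the refreshes.} A geometric variable $N$ with success probability $q$ has $\Pr(N\le z)\le qz$, so $\E N^{-1/2}\le\int_0^\infty\min\{1,q/z^2\}dz=2\sqrt q$. Given $n_{i,j}$, the size $n_{i,j+1}$ is geometric with $q=1/(16n_{i,j})$. By induction, $\E n_{i,j}^{-1/2}\le2^{-j}$. The variables $W_i=\sum_{j\ge0}(2^j/n_{i,j})^{1/2}$ are thus independent with means at most $4$. With probability at least $1-e^{-x}$ their product is at most $4^{SA}e^x$, and then \eqref{amgm} gives
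\[2^m\le\prod_iW_i^2\,n_{i,j_i}\le e^{2x}(32T/SA)^{SA}.\]
So $m\le2.6\,SA\ell<M$.

\emph{Sampling the scores.} Let $\xi_t$ indicate a refresh in round $t$, and let $y_t=(\min\{Z_t,\bar Z\}+b)/(\bar Z+b)\in[0,1]$. Since $y_t$ is determined before the coin is tossed, $\E_te^{-\xi_ty_t}\le e^{-y_t/(32n_t)}$. By Markov's inequality, $\sum_{t\le T}y_t/n_t\le32(\sum_{t\le T}\xi_ty_t+x)$ with probability at least $1-e^{-x}$. On the events so far, this yields
\[\sum_{t\le T}\frac{Z_t+b}{n_t}\le32\Bigl(\sum_{k\le M}Z_k(i_k)+Mb+(\bar Z+b)x\Bigr).\]
We have $\sum_{k\le M}Z_k(i_k)\le M(2\Lambda+8L)\le Mb$. This follows from the bound $\bar Z$ if $\Lambda=S$, and from Lemma~\ref{lem:key}, with probability at least $1-e^{-x}$, if $\Lambda=\ln(D+1)$. Lastly,
\[(\bar Z+b)x\le4SL+(8L+b)SA\ell/3\le10K.\]
The total is at most $32(45+45+10)K=3200K$.
\end{proof}

\section{Technical Lemmas on Extended Value Iteration}

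\begin{proof}[Proof of Lemma~\ref{lem:evi}]
The map $z\mapsto\min\{1,z+c(z(1-z))\}$ is concave on $[0,1]$ and maximal at $1$, hence nondecreasing. It is at least $\kappa$. So $\nu(C)=\hat p(C)-\kappa$, with $\nu(\emptyset)=0$, is monotone in $C$. For any $z_0\le\min u$,
\[\tilde Pu-\kappa\max u=(1-\kappa)z_0+\int_{z_0}^\infty\nu(u>z)\,dz.\]
This expression is monotone in $u$, and adding a constant $\alpha$ to $u$ adds $(1-\kappa)\alpha$ to it. It follows that $\tilde Pu-\tilde Pv\le\max(u-v)$, which gives (a). It also follows that $\B'u=\B_ku-\kappa\max u$ satisfies
\begin{equation}\label{contr}
\B'u-\B'v\le(1-\kappa)\max(u-v).
\end{equation}

(b) By \eqref{contr}, $\B'$ is a sup-norm contraction. Its fixed point $u_k$ satisfies $\B_ku_k=u_k+g_k$ for a constant $g_k$, and evaluating at a maximiser of $u_k$ shows $g_k\le1$. Also $\B_k$ contracts spans by the factor $1-\kappa$. So the iteration stops, at a $v$ with $\spn(v-u_k)\le\kappa^2+(1-\kappa)\spn(v-u_k)$. An action that is greedy for $v$ thus loses at most $\spn(v-u_k)\le\kappa\le1/n$ for $u_k$.

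(c) Off $s$, the functions $\B'f-f$ and $\B'f'-f'$ are constants $\alpha$ and $\alpha'$, say with $\alpha\ge\alpha'$. If $d=\max(f-f')$ were positive, it would be attained off $s$. There \eqref{contr} would give $d+\alpha-\alpha'\le(1-\kappa)d$, which is impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Take the $S+1$ deterministic functions $h^*$ and $h_{s'}$ of Fact~\ref{fact:mdp}. Together they have at most $S^2-1$ nonempty proper level sets $C=\{h>z\}$. Let $\mathcal E$ be the event that, for all $j$, the $j$th block of every pair, if of size at least $2$, satisfies $|\bar r-r|\le c(\bar v)$ and $p(C)\le\hat p(C)$ for these sets, with $\beta_j$ in place of $\beta_k$. By Fact~\ref{fact:eb} and $n/(n-1)\le2$,
\[\Pr(\mathcal E^c)\le SA\cdot2S^2\sum_{j\ge1}2e^{-\beta_j/2}\le\delta/2.\]
A $j$th block is used only in episodes $k\ge j$. So on $\mathcal E$ we always have $\hat r\ge r$, and $\tilde Ph\ge ph$ for each of these functions $h$.

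By Lemma~\ref{lem:evi}(a), any maximiser $s$ of $h-u$ satisfies $(\B_ku-u)(s)\ge(\B_kh-h)(s)$. For $h=h^*$ the right side is at least $V^*$. For $h=h_{s'}$ it exceeds $1$ unless $s=s'$, because $\hat r>0$. So if $\B_ku-u\le1$, then $h_{s'}-u$ is maximal at $s'$. This means $u(s')-u\le-h_{s'}\le D$, for every $s'$.
\end{proof}

\section{Proofs Concerning UCRL-V}
Here $n$ is the number of all earlier samples of a pair, or $1$ if there are none. An episode of UCRL-V visits each pair at most $n$ times and lasts at most $t_k$ rounds.

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Arrange the states in a cycle, with both actions leading from $s$ to $s+1$. Action~1 pays a fair Bernoulli reward, and action~2 pays $\frac12-T^{-0.46}$. Set
\[y=\sqrt2\,S^{3/4},\qquad\delta=16S\ln(T)\,e^{-y^2/2}.\]
Asymptotics are as $S\to\infty$. Both $S$ and $1/\delta$ are $T^{o(1)}$, so the right side of \eqref{claim} is $T^{1/2+o(1)}$. Let $W_s(n)$ be the sum of the signs $1-2r$ over the first $n$ rewards of action~1 at $s$. Let $z_s(n)=W_s(n)/\sqrt n$, with $z_s(0)=0$.

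\step{Step 1: The indices.} At $s$, the algorithm maximises $I_a=\hat r(s,a)+\tilde P_{s,a}u-u(s+1)$, where $u$ is a value iterate. Successive iterates satisfy $u^{(i)}(s)\ge u^{(i-1)}(s+1)\ge u^{(i)}(s+1)-1$, so $\spn(u)\le S$. The transitions have no empirical variance, so $0\le I_a-\hat r(s,a)\le O(S^3/n(s,a))$ up to time $T$.

The logarithm used for rewards is $y_k^2/2$, where $y-2/y\le y_k\le y$ when $T^{1/4}\le t_k\le T$. In such an episode, let $n,n'$ be the counts of the two actions at $s$, and $z=z_s(n)$. Action~1 has $\bar r=\frac12-z/(2\sqrt n)$ and $\bar v=(1-z^2/n)/4$. Therefore
\begin{gather}
\tfrac12-T^{-0.46}\le I_2\le\tfrac12+O(S^3/n'),\qquad I_1\le\tfrac12+\frac{y-z}{2\sqrt n}+O(S^3/n),\label{up}\\
I_1\ge\tfrac12+\frac1{2y\sqrt n}\quad\text{if }|z|\le y-3/y.\label{low}
\end{gather}
For \eqref{low}, note that $\sqrt{1-z^2/n}\ge1-|z|/\sqrt n$, and the second term of $c$ covers the loss. Thus $c(\bar v)\ge y_k/(2\sqrt n)$.

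\step{Step 2: The inspection times.} Call an episode \emph{calm} if $|z|\le y-3/y$ at every state. By \eqref{up} and \eqref{low}, a calm episode starting in $[T^{1/4},T^{0.9}]$ selects action~2 only where $n'\le\sqrt T/2$. So while the episodes in this range remain calm, every count of action~2 is at most $\sqrt T$, and every count of action~1 at time $t$ is $t/S+O(\sqrt T)$.

Let $\tau\in[T^{3/4},2T^{3/4}]$ be the first episode start that is at least $T^{3/4}$. Call an episode \emph{pure} if it never plays action~2. While calm persists, a pure episode starting at $t\ge\tau$ lasts $t/S+O(\sqrt T)$ rounds. The other episodes play action~2 in every full lap, so they last at most $2S^2\sqrt T$ rounds in total. Put
\[H=\lfloor S^3/10\rfloor,\qquad n_j=\lfloor(\tau/S)(1+1/S)^j\rfloor.\]
By induction, an episode preceded since $\tau$ only by calm episodes, exactly $j\le H$ of them pure, starts at time $\tau(1+1/S)^j(1+O(S^3T^{-1/4}))\le3T^{0.85}$, provided the episodes in $[T^{1/4},\tau)$ were also calm. Its counts of action~1 are then $n_j(1+O(T^{-1/5}))$.

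\step{Step 3: An unlucky inspection.} Let $\mathcal R$ be the event that $z_s(n)^2\le S^{1/4}$ for all $s$ and all $n$ reached by time $\tau$. Hoeffding's maximal inequality on dyadic ranges gives $\Pr(\mathcal R^c)=O(S^3e^{-S^{1/4}/4})=o(1)$. Condition on a history up to $\tau$ in $\mathcal R$. The $n_j$ are now fixed, and at most $n_1$ signs have been revealed at each state. For $H/2\le j\le H$ define the disjoint events
\[E_{s,j}=\bigl\{z_s(n_j)\ge y+\tfrac2y,\ \ |z_{s'}(n_{j'})|\le y-\tfrac4y\text{ for all }(s',j')\ne(s,j),\ 1\le j'\le H\bigr\}.\]
Only a fraction $O(T^{-1/25})$ of the signs in $z_s(n_j)$ has been revealed. By Berry--Esseen, the first condition has probability at least $\Pr(\mathcal N(0,1)\ge y+3/y)-O(T^{-1/4})=\Omega(e^{-y^2/2}/y)$.

If it holds and the second condition fails, then one of $O(S^4)$ sums $\zeta=z_s(n_j)\pm z_{s'}(n_{j'})$ is at least $2y-2/y$. Each $\zeta$ is a linear form in the signs, with squared coefficient norm
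\[\rho^2\le2+2\max_i\sqrt{n_i/n_{i+1}}\le4/(1+1/(5S)).\]
The coefficients of the revealed signs are constant at each state. If their norm is $\alpha$, they contribute at most $\alpha\sqrt{2S^{1/4}}$ to $\zeta$. Hence, for $\theta>0$,
\[\E e^{\theta\zeta}\le\exp\bigl(\theta\alpha\sqrt{2S^{1/4}}+\theta^2(\rho^2-\alpha^2)/2\bigr)\le\exp(S^{1/4}+\theta^2\rho^2/2).\]
Chernoff's bound gives $\Pr(\zeta\ge2y-2/y)=O(e^{-y^2/2+S^{1/4}-\sqrt S/5})$, which is negligible even after multiplying by $S^4$. So each $E_{s,j}$ has probability $\Omega(e^{-y^2/2}/y)$. Their union has probability $\Omega(S^4e^{-y^2/2}/y)=\Omega(S^{1/4}\delta)$.

\step{Step 4: The optimal action is abandoned.} By Hoeffding's inequality, outside an event of unconditional probability $o(\delta)$,
\[|W_s(n)-W_s(n')|\le T^{0.01}\sqrt{|n-n'|}\quad\text{for all $s$ and }0\le n,n'\le T.\]
Then changing $n$ by a factor $1+O(T^{-1/5})$ changes $z_s(n)$ by less than $1/y$. Suppose also that $\mathcal R$ and $E_{s,j}$ hold. By Step~2 and induction, all episodes are calm through the $j$th pure one after $\tau$. The next episode starts before $T^{0.9}$ and finds $z\ge y+1/y$ at $s$, with $T^{0.7}\le n\le T^{0.9}$. By \eqref{up}, $I_1<I_2$ at $s$. Action~1 then receives no new sample there, so this remains true until $T$. Consequently
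\[\Reg(T)\ge T^{-0.46}(T-T^{0.9}-S)/S-ST^{0.51}\ge T^{0.53}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Let $\lambda=\sqrt{SA\Lambda\ell\beta_T/(DT)}$ and $\mu=1/(80D)$. We may assume $2\lambda\le\mu$, since otherwise $\Reg(T)\le T$ suffices. The proof of Lemma~\ref{lem:opt} applies with the first $j$ samples of a pair as its $j$th block, because $j\le t_k$. The last iterate $u$ has $\B_ku-u\le1$ by Lemma~\ref{lem:evi}(a). So on $\mathcal E$, $\spn(u)\le D$ and $\B_ku-u\ge V^*-t_k^{-1/2}$.

Following \cite{AOM}, split $f=u-u(s_t)$ as $h+d$, where $h=h^*-h^*(s_t)$. By \eqref{phi} and Fact~\ref{fact:kl}, with probability at least $1-\delta/4$, all pairs and all $n\le T$ satisfy $n\Phi(2\lambda h)\le\beta_T$ and $n\Phi(\mu d)\le n\KL(\bar p\|p)\le2S+\beta_T$. Insert these in \eqref{bonus}, using $f^2\le2h^2+2d^2$ and then $h^2\le2f^2+2d^2$:
\[V^*-r\le pf+Q,\qquad Q=12\lambda pf^2+9\mu pd^2+e_t,\]
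where $e_t=O\bigl(\lambda+t_k^{-1/2}+(\Lambda\beta_T/\lambda+DS)/n_t\bigr)$. As before, this is trivial if $n_t=1$. The optimality equation gives $ph\le V^*-r$, so also $0\le pd+Q$.

Shift $u$ into $[-D,0]$ and $v=u-h^*$ into $[0,2D]$. Define $Y_t$ as in Lemma~\ref{lem:dec}, with $\psi=u+27\lambda u^2+20\mu v^2$. Then
\[\psi-\psi(s_t)=wf+w'd+27\lambda f^2+20\mu d^2,\qquad|\psi-\psi(s_t)|\le|f|+|d|,\]
with $w\in[1-54\lambda D,1]$ and $w'\in[0,1]$. Adding the two inequalities with weights $w$ and $w'$ gives $\E_t[Y_t-\lambda Y_t^2]\ge V^*-57\lambda D-2e_t$. Step~3 of Lemma~\ref{lem:dec}, with $x=\beta_T$, now yields
\[\Reg(T)=O\Bigl(\lambda DT+Dk(T)+\beta_T/\lambda+\sum_{t\le T}e_t\Bigr).\]
The $j$th visit to a pair has $n_t\ge j/2$, so $\sum_t1/n_t=O(SA\ell)$. Each completed episode adds at least $1$ to this sum, so $k(T)=O(SA\ell)$. Finally $t_{k(t)}\ge t/2$. Substituting these bounds proves the theorem.
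\end{proof}

\section{Existing Results Used}

\begin{fact}[Optimality equations \cite{Put,BT}]\label{fact:mdp}
A finite communicating MDP has a function $h^*$ with $\spn(h^*)\le D$ and $V^*+h^*(s)=\max_a\{r(s,a)+p(\cdot|s,a)h^*\}$. If $-h_{s'}(s)$ is the least expected time to reach $s'$ from $s$, then $h_{s'}(s')=0$ and $1+h_{s'}(s)=\max_ap(\cdot|s,a)h_{s'}$ for $s\ne s'$.
\end{fact}

\begin{fact}[Empirical Bernstein inequality {\cite[Theorem~4]{MP}}]\label{fact:eb}
Take $n\ge2$ i.i.d.\ variables in $[0,1]$, with empirical variance $\bar v$ normalised by $n$. Their expectation exceeds their average by more than $\sqrt{2\bar vz/(n-1)}+7z/(3(n-1))$ with probability at most $2e^{-z}$. The same holds in the other direction.
\end{fact}

\begin{fact}[Multinomial concentration {\cite[Theorem~I.3]{Agr}}]\label{fact:kl}
The empirical law $\bar p$ of $n$ i.i.d.\ draws from a law $p$ on $S$ points satisfies $\E e^{n\KL(\bar p\|p)/2}\le2^{S-1}$. In particular, $\Pr(n\KL(\bar p\|p)>2S+2z)\le e^{-z}$.
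\end{fact}

\begin{fact}[Classical inequalities]
\emph{Gibbs:} $qf-\ln pe^f\le\KL(q\|p)$. \emph{Ville:} a nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$. \emph{Hoeffding:} a simple random walk $W$ has $\Pr(\max_{j\le n}|W(j)|\ge z\sqrt n)\le2e^{-z^2/2}$. \emph{Berry--Esseen:} the distribution function of $W(n)/\sqrt n$ is within $n^{-1/2}$ of the standard normal one.
\end{fact}

\end{document}
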